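\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sumord}{\succeq_{SP}}

\title{A Short Proof that the Sum Preorder is Largest on Finite-Valued Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Goodman and Lederman showed that, on finite-valued welfare distributions over a countably infinite population, the utilitarian Sum Preorder is the largest preorder satisfying Strong Pareto, Permutation Invariance, and Quasi-Independence. We give a short, self-contained proof of their theorem, which places individuals in finite groups of equal size and rotates each group. We also show that no largest such preorder exists if all real-valued distributions, or all bounded ones, are admitted.
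\end{abstract}

\section{Introduction}

When a population is infinite, it is hard to rank welfare distributions both efficiently and impartially (\citet{basu2003}). A common response is to allow some distributions to be incomparable, and several utilitarian criteria do so (\citet{lv2004,basu2007,asheim2010}). One then wants to know how much of this incomparability is forced.

\citet{gl2024} give an exact answer for a countably infinite population and distributions which take finitely many values. Their Theorem 1 says that the Sum Preorder, which adds up individual gains and losses, satisfies Strong Pareto, Permutation Invariance, and Quasi-Independence, and contains every other preorder that does. Their proof, the only earlier one we know of, uses three lemmas and a corollary. It ends with a case analysis in which auxiliary distributions are built according to the relative positions of four welfare levels.

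This paper proves the same theorem with one short lemma, by attending only to the \emph{difference} between two distributions. If a change is a weak social improvement, the axioms allow us to make half of that change from any starting point, with the individuals' roles permuted as we please. Now suppose the Sum Preorder does not endorse the change. We show that those affected can then be placed in groups of a common finite size, each of which suffers a net loss. Repeating the halved change, so that everyone plays each role in their group once, leaves all members of the groups worse off and no one better off. This contradicts Strong Pareto.

Section \ref{setup} gives the definitions and an example. Section \ref{main} proves the theorem. Section \ref{limits} shows that there is no largest preorder satisfying the axioms on all real-valued distributions, which settles a question Goodman and Lederman leave open. Section \ref{related} compares the two proofs and records our debts. An appendix contains the routine check that the preorders we use satisfy the axioms.

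\section{Setup and Motivation}\label{setup}

\subsection{Notation and Basic Definitions}

Let $X$ be a countably infinite set of individuals. A \emph{world} assigns a real welfare level to each individual, and $W\subseteq\mathbb R^X$ is the set of worlds under consideration. Worlds are added and scaled pointwise, and $\mathbf 0$ is the world which is zero everywhere. For a permutation $\pi$ of $X$, we put $\pi(w)=w\circ\pi$. The set $W$ will always be a vector space closed under permutations. The main example is $W_F$, the space of functions with finite range.

A \emph{preorder} $\succeq$ on $W$ is a reflexive and transitive relation. Its strict part $\succ$ holds between $w$ and $v$ when $w\succeq v$ but $v\not\succeq w$.

\begin{definition}[Largest]
A member $\succeq^*$ of a set of preorders is \emph{largest} in that set if, for every member $\succeq$ of the set, $w\succeq v$ implies $w\succeq^* v$.
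\end{definition}

\subsection{The Three Axioms}

The axioms are those of \citet{gl2024}. In each, $w,v,u$ range over $W$.

\begin{description}
\item[Axiom 1. Strong Pareto] If $w\neq v$ and $w(x)\geq v(x)$ for every $x$, then $w\succ v$.
\item[Axiom 2. Permutation Invariance] For every permutation $\pi$ of $X$, the comparisons $w\succeq v$ and $\pi(w)\succeq\pi(v)$ are equivalent.
\item[Axiom 3. Quasi-Independence] If $w\succeq v$ and $0\leq\alpha\leq1$, then
\[\alpha w+(1-\alpha)u\succeq\alpha v+(1-\alpha)u.\]
\end{description}

\subsection{An Example}

Suppose that, in some enumeration of $X$,
\[w-v=\langle 2,-1,2,-1,2,-1,\dots\rangle.\]
The gains seem to outweigh the losses. But gainers and losers are both countably infinite in number, so $X$ can be partitioned into groups consisting of one gainer and three losers. If the change is made four times, and the members of each group take turns as the gainer, then everyone's net gain is $2-1-1-1=-1$. So a preorder which endorsed each of the four changes would violate Strong Pareto. The levels $w(x)$ and $v(x)$ play no part in this reasoning, and they will play none in the proof.

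\section{Main Result}\label{main}

\subsection{The Sum Preorder}

The following relation was studied by \citet{lv2004}.

\begin{definition}[Sum Preorder ($\sumord$)]
$w\sumord v$ if and only if there is an $r\in[0,\infty]$ such that $\sum_{i=1}^\infty\bigl(w(x_i)-v(x_i)\bigr)=r$ for every enumeration $x_1,x_2,\dots$ of $X$.
\end{definition}

\begin{theorem}[\citet{gl2024}]\label{thm}
Among the preorders on $W_F$ which satisfy Strong Pareto, Permutation Invariance, and Quasi-Independence, $\sumord$ is largest.
\end{theorem}

The proof has two steps. The first shows that the axioms forbid a change which makes every group lose, when the groups have equal finite size and cover everyone affected. The second finds the groups.

\subsection{First Step: The Rotation Lemma}

\begin{lemma}[Rotation Lemma]
Let $\succeq$ be a preorder on $W_F$ satisfying Axioms 1--3, let $w,v\in W_F$, and put $d=w-v$. Suppose there is a nonempty family of disjoint subsets of $X$ (``groups''), all of the same finite size $n$, such that $d$ has a negative sum on each group and is zero outside the groups. Then $w\not\succeq v$.
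\end{lemma}

\begin{proof}
Suppose $w\succeq v$, and take any permutation $\sigma$ and any $z\in W_F$. Permutation Invariance gives $\sigma(w)\succeq\sigma(v)$. Quasi-Independence, with $\alpha=\frac12$ and $u=2z-\sigma(v)$, turns this into
\begin{equation}\label{step}
z+\tfrac12\sigma(d)\succeq z.
\end{equation}
Let $\pi$ act as an $n$-cycle on each group and fix everyone else. Start from $\mathbf 0$ and apply \eqref{step} with $\sigma=\pi,\pi^2,\dots,\pi^n$ in turn, each time taking for $z$ the world just reached. By transitivity,
\[s:=\tfrac12\bigl(\pi(d)+\pi^2(d)+\dots+\pi^n(d)\bigr)\succeq\mathbf 0.\]
If $x$ belongs to a group, $s(x)$ is half the sum of $d$ over that group, and so is negative. Otherwise $s(x)=0$. Hence $\mathbf 0\succ s$ by Strong Pareto, a contradiction.
\end{proof}

\subsection{Second Step: Proof of the Theorem}

\begin{proof}
The Sum Preorder is a preorder satisfying the axioms (Fact \ref{check} in the appendix). Let $\succeq$ be any such preorder on $W_F$, and suppose that $w\sumord v$ fails. To show that $w\not\succeq v$, we find groups for $d=w-v$ as in the Rotation Lemma. Call $x$ a \emph{loser} if $d(x)<0$. Since $d$ has finite range, there are $\varepsilon,M>0$ such that $\varepsilon\leq|d(x)|\leq M$ whenever $d(x)\neq0$.

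\emph{Case 1: finitely many losers.} Then $d$ is positive at only finitely many individuals, since otherwise its sum would be $+\infty$ in every order. So $\{x\mid d(x)\neq0\}$ is finite, and the sum of $d$ over it is negative, because $w\sumord v$ fails. Take this set as the only group.

\emph{Case 2: infinitely many losers.} Choose $n$ with $(n-1)\varepsilon>M$, and enumerate $X$. Form groups one after another, each consisting of the first unused individual together with $n-1$ other unused individuals who are losers. The losers never run out, and the $k$th individual is used by the $k$th stage. So the groups partition $X$, and on each of them the sum of $d$ is at most $M-(n-1)\varepsilon<0$.
\end{proof}

\begin{remark}
Quasi-Independence was used only to obtain \eqref{step}, so the theorem remains true if that axiom is assumed just for $\alpha=\frac12$. It also remains true if the axiom is replaced by translation invariance, the requirement that $w\succeq v$ imply $w+u\succeq v+u$. The Sum Preorder has this property, and taking $u=z-\sigma(v)$ gives \eqref{step} without the factor $\frac12$.
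\end{remark}

\section{Limitations of the Main Result}\label{limits}

The second step relies on nonzero gains and losses being bounded away from zero. \citet[Proposition 4]{gl2024} show that $\sumord$ is not largest on $\mathbb R^X$, and in their conclusion they ask whether some other preorder is. Once gains can be arbitrarily small, none is. To see this we use a familiar kind of dominance relation.

\begin{definition}[Cofinite Dominance ($\trianglerighteq$)]
$w\trianglerighteq v$ if and only if either $w(x)\geq v(x)$ for all $x$, or $w(x)>v(x)$ for all but finitely many $x$.
\end{definition}

\begin{proposition}\label{none}
Let $W$ be $\mathbb R^X$, or the set of bounded functions in $\mathbb R^X$. Among the preorders on $W$ which satisfy Axioms 1--3, none is largest.
\end{proposition}

\begin{proof}
Both $\sumord$ and $\trianglerighteq$ are preorders satisfying the axioms (Fact \ref{check}), so a largest one, $\succeq$, would contain both. Enumerate $X$, and let $w=\langle1,0,0,\dots\rangle$ and $v=\langle\frac12,\frac14,\frac18,\dots\rangle$. The sum of $w-v$ converges absolutely to $0$, so $w\sumord v$. Everyone but the first individual is better off in $v$ than in $2w$, so $v\trianglerighteq 2w$. Thus $w\succeq v\succeq 2w$, whereas Strong Pareto requires $2w\succ w$.
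\end{proof}

\section{Related Work}\label{related}

\subsection{Comparison to Goodman and Lederman}

Goodman and Lederman first extend Quasi-Independence to mixtures of several comparisons (Convex Dominance). They handle worlds which differ on a finite set by averaging over all permutations of that set. For infinite differences they prove an Intermediate Value Lemma, in which a high welfare level on one infinite set is averaged with a low level on $n-1$ others, and from it they derive a Split Value Corollary. The idea of combining permuted copies of a comparison until Strong Pareto is violated is thus theirs, as is the proportion of one to $n-1$ in our Case 2.

The permutations in their Intermediate Value Lemma, however, leave one of the two worlds unchanged, and for this they require that world to be constant on the set being permuted. An arbitrary pair of worlds must therefore first be replaced by a pair of this special shape. Which world is flattened, and to what level, depends on how four welfare levels are ordered. This is the source of their three subcases, each with its own auxiliary worlds.

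Formula \eqref{step} removes the need for any of this. Both worlds are permuted, and the choice of $u$ cancels everything but their difference. Convex Dominance, the Intermediate Value Lemma, its corollary, and the three subcases all drop out, and the powers of a single permutation handle finite and infinite differences alike.

\subsection{Other Antecedents}

Using an independence axiom to pass from comparisons to differences is standard in the theory of incomplete preferences (\citet{aumann1962}; see also \citet[Lemma 27]{mmt2019}). Formula \eqref{step} is a piece of that reduction which needs only one direction of independence. In finite dimensions, the derivation of sum rankings from symmetry, dominance, and an additive invariance is classical (\citet{milnor1954,dg1977}). Arguments for incomparability from Strong Pareto and Permutation Invariance are developed by \citet{askell2018}.

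Permutations acting within blocks of equal size are familiar from work on fixed-step anonymity (\citet{lauwers1997,ab2010}). There the blocks consist of consecutive generations, and permuting within them is assumed to be a matter of indifference. Here the groups are chosen to fit the comparison, and no indifference is assumed.

The worlds $w$ and $v$ in Proposition \ref{none} appear, for a different purpose, in \citet[Remark 3]{gl2024}, where they are credited to \citet{vk1997}.

\section{Conclusion}

On finite-valued worlds over a countably infinite population, every weak comparison which the Sum Preorder omits is excluded by the three axioms for the same reason: finitely many rotated copies of the change add up to a Pareto worsening. This gives Theorem \ref{thm}. On all bounded worlds, or on $\mathbb R^X$, two comparisons can each be consistent with the axioms without being jointly consistent with them (Proposition \ref{none}). A characterization of a preorder as largest on those domains will therefore require different or additional axioms.

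\begin{appendices}

\section{Verification of the Axioms}

\begin{fact}\label{check}
Let $W$ be a vector subspace of $\mathbb R^X$ closed under permutations. Then $\sumord$ and $\trianglerighteq$ are preorders on $W$ satisfying Axioms 1--3.
\end{fact}

\begin{proof}
Suppose a relation holds between $w$ and $v$ exactly when $w-v\in P$, where the set $P\subseteq W$
\begin{itemize}
\item[(i)] contains every nonnegative member of $W$, and no nonpositive member other than $\mathbf 0$;
\item[(ii)] is closed under addition, multiplication by positive scalars, and permutations.
\end{itemize}
Reflexivity and Strong Pareto follow from (i). Transitivity and Permutation Invariance follow from closure under addition and permutations respectively. Quasi-Independence holds because the two mixtures differ by $\alpha(w-v)$, which lies in $P$ by (ii), or by (i) if $\alpha=0$.

For $\sumord$, $P$ consists of the functions with an order-independent sum in $[0,\infty]$. A series whose terms all have one sign has the same sum in every order, and this sum is zero only if all the terms are. This gives (i). Sums in $[0,\infty]$ can be added and positively scaled, and a permutation only changes the enumeration. This gives (ii).

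For $\trianglerighteq$, which is needed only in Section \ref{limits}, $P$ consists of the functions which are nonnegative everywhere or positive outside a finite set. Since $X$ is infinite, (i) holds. Each of the two kinds of function is preserved by positive scaling and by permutations. A sum of two members of $P$ is of the first kind if both are, and of the second kind otherwise. This gives (ii).
\end{proof}

\end{appendices}

\begin{small}
\begin{singlespace}
\end{singlespace}
\end{small}

\end{document}
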